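\documentclass[reqno,12pt]{amsart}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title[The edge of weakly correlated Gaussian matrices]{The spectral edge of weakly correlated Gaussian symmetric matrices via a rank-one comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
In this article, we give a short proof of a theorem of Banerjee, Mukherjee and Pal: if a random symmetric $n \times n$ matrix $X_n$ has centered, jointly Gaussian entries of variance one, and the correlations between distinct entries on or above the diagonal are uniformly $O(n^{-(1+\varepsilon)})$ for some $\varepsilon > 0$, then $\lambda_1(n^{-1/2}X_n) \to 2$ almost surely. We compare $X_n$ with a matrix with independent entries. Once a single small Gaussian variable is added to all the entries of either matrix, its covariances dominate those of the other. The upper and the lower bound then follow from the same inequality. The proof uses Wick's formula and Gaussian concentration, and needs neither an enumeration of walks nor a semi-circle law. It applies whenever the correlations are uniformly $o(1/(n \log n))$.
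\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

For a normalised Wigner matrix with enough moments, the convergence of the largest eigenvalue to $2$ is classical \cite{FK81, BY88}. Much is also known about the edge when the entries have correlations that decay fast enough with the distance between their positions; see, e.g., \cite{AC19, AEKS20}.

A different kind of hypothesis asks only that all the correlations be small. Under a uniform bound $O(n^{-(1+\varepsilon)})$, the limit of the largest eigenvalue was found by Fleermann and Heiny \cite{FH23} for Gaussian sample covariance matrices, and by Banerjee, Mukherjee and Pal \cite[Theorem 1]{BMP24} for Gaussian symmetric matrices. The proof in \cite{BMP24} has two separate parts. For the upper bound, closed walks of length about $(\log n)^2$ are encoded as F\"uredi--Koml\'os sentences, and six kinds of matchings between their edges are estimated. The lower bound is taken from the semi-circle law for correlated matrices in \cite{CFK24}, which rests on another moment computation.

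The theorem of \cite{BMP24} can also be deduced from the theory of intrinsic freeness, for instance from the strong convergence theorem of Bandeira, Boedihardjo and van Handel \cite[Theorem 2.10]{BBvH23}. The shortest earlier route that we know of goes through the recent inequality
\begin{equation}\label{eq:fock}
    \bbE\|X\|_{\op} \le 2\|\bbE X^2\|_{\op}^{1/2} + 6\|\Cov(X)\|_{\op}^{1/2}\sqrt{\log n}
\end{equation}
for centered self-adjoint Gaussian matrices, due to Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite[Proposition 1.3 and Theorem 1.5]{BKN26}. This is proved by representing $X$ through creation and annihilation operators and bounding these on polynomials of low degree. It applies far beyond the present model, but it supplies only the upper bound, so a semi-circle law for correlated entries, or a substitute, is still required.

In this paper, we obtain both bounds from one observation. Let $X$ be the correlated matrix, let $\rho$ bound its correlations, and let $W$ be its counterpart with independent entries. Put $R = \sqrt{\rho}\, g \bone\bone^\top$, where $g$ is an independent standard Gaussian and $\bone$ is the all-ones vector. Adding $R$ raises every covariance by $\rho$. Hence the covariances of $W + R$ dominate those of $X$ in absolute value, \emph{and the covariances of $X + R$ dominate those of $W$}. By Wick's formula, the expected traces of all powers are ordered in the same way. Since $\|R\|_{\op} = n\sqrt{\rho}\,|g|$ is negligible on the scale $\sqrt{n}$, the two matrices have the same edge. No moment has to be evaluated. The independent case has a short classical proof, which we include, so that the only probabilistic estimate we import is Gaussian concentration.

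The ingredients have precedents. The strategy of using moments only to compare with a simpler matrix, which is then handled by Gaussian tools, is that of Bandeira and van Handel \cite{BvH16}, who treated independent entries. Bounding the largest eigenvalue by the trace of an exponential is standard in matrix concentration \cite{AW02}, and adding a common Gaussian variable is a familiar device in applications of Slepian's inequality \cite{Sle62}. The matrix $W + R$ is essentially the test model of \cite[Remark 3]{BMP24}, and the symmetric analogue of the equicovariant ensemble of \cite{FH23}. Those papers use it to show that $\varepsilon = 0$ is not allowed. Our contribution is to use the same perturbation, in both directions, to prove the theorem itself.

\subsection{The model and the main result}
Throughout, a \emph{Gaussian matrix} means a real symmetric $n \times n$ random matrix with centered, jointly Gaussian entries, and $\lambda_1$ denotes the largest eigenvalue. Let $X_n = (X_{ij})$ be a Gaussian matrix such that
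\begin{equation}\label{eq:model}
    \bbE[X_{ij}^2] = 1 \ \text{ for all } i, j, \qquad
    \big|\bbE[X_{ij}X_{kl}]\big| \le \rho_n \ \text{ whenever } \{i,j\} \ne \{k,l\}.
\end{equation}
Nothing is assumed about the joint law of the matrices for different $n$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:model}, for every $n \ge 3$,
\begin{equation}\label{eq:main}
    \bbP\bigg( \big|\lambda_1(n^{-1/2}X_n) - 2\big| > 11\sqrt{\Big(\frac{2}{n} + n\rho_n\Big)\log n}\, \bigg) \le \frac{2}{n^2}.
\end{equation}
Consequently, if $\rho_n = o(1/(n\log n))$, and in particular if $\rho_n = O(n^{-(1+\varepsilon)})$ for some $\varepsilon > 0$, then $\lambda_1(n^{-1/2}X_n) \to 2$ almost surely.
\end{theorem}

This contains Theorem 1 of \cite{BMP24}, as well as the extension to $\rho_n = O(1/(n(\log n)^\tau))$, $\tau > 4$, noted in Remark 2 there. Convergence in the wider range $o(1/(n\log n))$ can also be derived from \eqref{eq:fock}, concentration and \cite{CFK24}; the point here is the simplicity of the proof. We do not revisit the non-Gaussian and fluctuation results of \cite{BMP24}.

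\begin{remark}\label{rem:sharp}
For almost sure convergence, $o(1/(n\log n))$ cannot be replaced by $O(1/(n\log n))$. For $n \ge 4$, let $\rho_n = 5/(n \log n)$ and $X_n = \sqrt{1 - \rho_n}\,W + \sqrt{\rho_n}\,g\bone\bone^\top$, sampled independently for each $n$. Then \eqref{eq:model} holds. Moreover, $\lambda_1(n^{-1/2}X_n) \ge n^{-3/2}\bone^\top X_n\bone$, which is a centered Gaussian of variance at least $5/\log n$. It exceeds $3$ with probability at least $n^{-9/10 + o(1)}$, so the second Borel--Cantelli lemma gives $\limsup_n \lambda_1(n^{-1/2}X_n) \ge 3$ almost surely.
\end{remark}

Section~\ref{sec:prelim} records the classical facts that we use. Section~\ref{sec:proofs} proves the comparison inequality and then Theorem~\ref{thm:main}. The independent case is treated in Appendix~\ref{sec:misc}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Wick's formula}
If $\xi_1, \ldots, \xi_k$ are centered and jointly Gaussian, then \cite{Iss18}
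\begin{equation}\label{eq:wick}
    \bbE[\xi_1 \cdots \xi_k] = \sum_{\pi} \prod_{\{a,b\} \in \pi} \bbE[\xi_a\xi_b],
\end{equation}
where $\pi$ runs over the pairings of $\{1, \ldots, k\}$. To see this, compare the coefficients of $t_1 \cdots t_k$ in $\bbE\exp(\sum_a t_a\xi_a) = \exp(\frac12\sum_{a,b} t_at_b\,\bbE[\xi_a\xi_b])$. All we need from \eqref{eq:wick} is that it is a polynomial in the covariances with non-negative coefficients.

\subsection{Gaussian concentration}
If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then for all $t \in \bbR$ and $r > 0$ (see \cite[Theorems 5.5 and 5.6]{BLM13}),
\begin{equation}\label{eq:conc}
    \bbE e^{tF} \le e^{t\bbE F + t^2L^2/2}, \qquad \bbP(|F - \bbE F| > r) \le 2e^{-r^2/(2L^2)}.
\end{equation}
A Gaussian matrix $A$ is, in law, a linear function of a standard Gaussian vector. Each $u^\top A u$ is then a linear functional of that vector, with Lipschitz constant $\Var(u^\top Au)^{1/2}$. Thus \eqref{eq:conc} applies to $F = \lambda_1(A) = \max_{\|u\|_2 = 1} u^\top Au$, with $L$ equal to
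\[
    L(A) := \max_{\|u\|_2 = 1} \Var(u^\top Au)^{1/2}.
\]
The same variational formula gives $\lambda_1(A + B) \le \lambda_1(A) + \lambda_1(B)$.

\subsection{The independent case}
Let $W$ be the Gaussian matrix whose entries $W_{ij}$, $i \le j$, are independent standard Gaussians. For the convergence in Theorem~\ref{thm:main}, the textbook fact $\bbE\lambda_1(W) = (2 + o(1))\sqrt{n}$ is enough. We use the following explicit version, proved in the appendix.

\begin{lemma}\label{lem:indep}
For $n \ge 3$, we have $|\bbE\lambda_1(W) - 2\sqrt{n}| \le 8\sqrt{\log n}$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{A comparison inequality}

\begin{definition}[Domination]
For Gaussian matrices $A$ and $B$, we write $A \prec B$ if
\[
    \big|\bbE[A_{ij}A_{kl}]\big| \le \bbE[B_{ij}B_{kl}] \quad \text{for all } i, j, k, l.
\]
\end{definition}

\begin{lemma}\label{lem:comp}
If $A \prec B$, then $\bbE\lambda_1(A) \le \bbE\lambda_1(B) + L(B)\sqrt{2\log n}$.
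\end{lemma}

\begin{proof}
The trace $\Tr A^k$ is a sum of products of entries of $A$. Applying \eqref{eq:wick} to each product gives $\bbE\Tr A^k \le \bbE\Tr B^k$ for every $k \ge 0$. Hence $\bbE\Tr e^{tA} \le \bbE\Tr e^{tB}$ for $t > 0$; the power series may be integrated term by term because $e^{t\|A\|_{\op}}$ and $e^{t\|B\|_{\op}}$ are integrable. By Jensen's inequality and \eqref{eq:conc},
\[
    e^{t\bbE\lambda_1(A)} \le \bbE\Tr e^{tA} \le \bbE\Tr e^{tB} \le n\,\bbE e^{t\lambda_1(B)} \le n\,e^{t\bbE\lambda_1(B) + t^2L(B)^2/2}.
\]
So $\bbE\lambda_1(A) - \bbE\lambda_1(B) \le t^{-1}\log n + tL(B)^2/2$. Take the infimum over $t > 0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $X = X_n$, $\rho = \rho_n$ and $s = \sqrt{2 + n^2\rho}$. Let $R = \sqrt{\rho}\,g\bone\bone^\top$, where $g$ is a standard Gaussian and $X$, $W$, $g$ are independent. The covariance between the entries in positions $(i,j)$ and $(k,l)$ is as follows, where $c = \bbE[X_{ij}X_{kl}] \in [-\rho, \rho]$ in the second row:
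\[
\begin{array}{c|cc|cc}
     & X & W + R & W & X + R \\ \hline
    \{i,j\} = \{k,l\} & 1 & 1 + \rho & 1 & 1 + \rho \\
    \{i,j\} \ne \{k,l\} & c & \rho & 0 & c + \rho
\end{array}
\]
Therefore
\begin{equation}\label{eq:dom}
    X \prec W + R \qquad \text{and} \qquad W \prec X + R.
\end{equation}

For a unit vector $u$, \eqref{eq:model} gives
\[
    \Var(u^\top Xu) = \sum_{i,j,k,l} u_iu_ju_ku_l\,\bbE[X_{ij}X_{kl}] \le 2\|u\|_2^4 + \rho\|u\|_1^4 \le s^2.
\]
Thus $L(X) \le s$, and likewise $L(W) \le s$. Since $\|R\|_{\op} = n\sqrt{\rho}\,|g|$, we also have $L(R) \le s$ and $\bbE\lambda_1(R) \le s$. By independence, $L(W + R)$ and $L(X + R)$ are at most $\sqrt{2}\,s$. Applying Lemma~\ref{lem:comp} and the subadditivity of $\lambda_1$ to each relation in \eqref{eq:dom}, we get
\begin{equation}\label{eq:means}
    |\bbE\lambda_1(X) - \bbE\lambda_1(W)| \le \bbE\lambda_1(R) + 2s\sqrt{\log n} \le 3s\sqrt{\log n}.
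\end{equation}

As $8 \le 6s$, Lemma~\ref{lem:indep} now yields $|\bbE\lambda_1(X) - 2\sqrt{n}| \le 9s\sqrt{\log n}$. By \eqref{eq:conc}, we have $|\lambda_1(X) - \bbE\lambda_1(X)| \le 2s\sqrt{\log n}$ outside an event of probability at most $2n^{-2}$. Adding these bounds and dividing by $\sqrt{n}$ proves \eqref{eq:main}. If $n\rho_n\log n \to 0$, almost sure convergence follows from \eqref{eq:main} by the Borel--Cantelli lemma.
\end{proof}

\begin{remark}\label{rem:var}
Suppose that the variances are only known to lie in $[1 - \delta_n, 1 + \delta_n]$, with $\delta_n \le 1$. Then $X \prec \sqrt{1 + \delta_n}\,W + R$ and $\sqrt{1 - \delta_n}\,W \prec X + R$. With $s = \sqrt{4 + n^2\rho}$, the same argument gives \eqref{eq:means} with an extra term $\delta_n\bbE\lambda_1(W)$ on the right. So almost sure convergence to $2$ holds as soon as $\delta_n \to 0$ and $n\rho_n\log n \to 0$. This covers \cite[Remark 1]{BMP24}, where $\delta_n = O((\log n)^{-2})$.
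\end{remark}

\appendix
\section{Miscellaneous proofs}\label{sec:misc}

We prove Lemma~\ref{lem:indep} using Trotter's tridiagonal model \cite{Tro84} (see also \cite{DE02}). The first inequality in \eqref{eq:conc} has two standard consequences. Letting $t \to 0$ gives $\Var(F) \le L^2$. Also, if each of at most $n$ random variables $F_i$ satisfies it, then optimising over $t > 0$ in $e^{t\bbE\max_i F_i} \le \sum_i \bbE e^{tF_i}$ gives
\begin{equation}\label{eq:max}
    \bbE\max_i F_i \le \max_i \bbE F_i + L\sqrt{2\log n}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
Let $D$ be a diagonal matrix, independent of $W$, with i.i.d.\ standard Gaussian diagonal entries. Then $G = W + D$ is a GOE matrix: its density is proportional to $e^{-\Tr G^2/4}$, so its law is invariant under orthogonal conjugation. By subadditivity, the symmetry of the law of $D$, and \eqref{eq:max},
\begin{equation}\label{eq:diag}
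    |\bbE\lambda_1(G) - \bbE\lambda_1(W)| \le \bbE\lambda_1(D) \le \sqrt{2\log n}.
\end{equation}

Conjugate $G$ by an orthogonal matrix, depending only on its first column, which fixes $e_1$ and sends the part of that column below the diagonal to a non-negative multiple of $e_2$. By invariance, the lower right $(n-1) \times (n-1)$ block is still a GOE matrix independent of the first column. Repeating this within the block, we arrive at a symmetric tridiagonal matrix $T$ with the same eigenvalues as $G$. Here $a_i = T_{ii}$ is $N(0,2)$, and $b_i = T_{i,i+1}$ is distributed as the length of a standard Gaussian vector in $\bbR^{n-i}$. Since $\bbE b_i^2 = n - i$ and $\Var(b_i) \le 1$, we have $\sqrt{n-i-1} \le \bbE b_i \le \sqrt{n}$.

For every unit vector $u$, we have $u^\top Tu \le \max_i a_i + 2\max_i b_i$. So \eqref{eq:max} gives
\[
    \bbE\lambda_1(G) \le 2\sqrt{n} + (2 + 2\sqrt{2})\sqrt{\log n}.
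\]
For the lower bound, take $m = \lceil\sqrt{n}\,\rceil$ and $u = m^{-1/2}(e_1 + \cdots + e_m)$. Then
\[
    \bbE\lambda_1(G) \ge \bbE[u^\top Tu] = \frac{2}{m}\sum_{i=1}^{m-1}\bbE b_i \ge 2\sqrt{n}\Big(1 - \frac{1}{m}\Big)\Big(1 - \frac{m}{n}\Big) \ge 2\sqrt{n} - 6.
\]
As $\log n \ge 1$, we conclude that $|\bbE\lambda_1(G) - 2\sqrt{n}| \le 6\sqrt{\log n}$. Together with \eqref{eq:diag}, this proves the lemma.
\end{proof}

\end{document}
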